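\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Span}{\mathrm{Span}}

\title{\Large\textbf{The Square Response and the Coverage Condition:\\ Second-Order Dimension Reduction Is Exhaustive for Almost Every Normal Design}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment methods for sufficient dimension reduction return part of the central subspace. That they return all of it is usually an assumption, the coverage condition. We prove that for second-order methods it holds outside a null set of designs, which depends on the regression. Fix a regression and a nonnegative transformation $q(Y)$ satisfying an integrability condition. For normal predictors, and for a class of scale mixtures containing the multivariate $t$, one weighted second moment matrix recovers the whole central mean subspace of $q(Y)$, for almost every location and scatter matrix. It follows that sliced average variance estimation and directional regression are exhaustive for every regression at almost every normal design. If the location is fixed and the regression is continuous with additive noise, the square response $(Y-c)^2$ recovers the $k$-dimensional central subspace for almost every scatter matrix, for all but at most $k$ values of $c$. Nonnegativity cannot be dropped: there are regressions in which principal Hessian directions finds at most two of the $k$ directions at every normal design. For randomly perturbed normal designs we give explicit eigenvalue bounds in nondegenerate polynomial and bounded Lipschitz models. With normal predictors, a truncated weight and a fixed nonexceptional law of the indices, one eigendecomposition determines $k$ and estimates the subspace at rate $(p/n)^{1/2}$.
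\end{abstract}

\section{Introduction}

A regression with many predictors often depends on only a few linear combinations of them. Sufficient dimension reduction (SDR) looks for these combinations without a parametric model. In the formulation of Li (1991),
\begin{equation}\label{model}
Y=g(B^\top\X,\varepsilon),
\end{equation}
where $\X\in\R^p$, $B$ is a $p\times k$ matrix of rank $k$, $g$ is an unknown measurable link, and $\varepsilon$ is independent of $\X$. We take $\Span(B)$ to be the central subspace, the smallest subspace for which such a representation exists (Cook, 1998). The smallest subspace through which $\E(W\mid\X)$ depends on $\X$ is the central mean subspace of a variable $W$ (Cook and Li, 2002). A method is \emph{exhaustive} if its population version recovers its whole target subspace.

Among inverse regression methods, sliced inverse regression (Li, 1991) uses the first moment of $\X$ given $Y$. Sliced average variance estimation (SAVE; Cook and Weisberg, 1991), contour regression (Li, Zha and Chiaromonte, 2005) and directional regression (DR; Li and Wang, 2007) also use the second. Their exhaustiveness is either assumed as a coverage condition (Cook and Ni, 2005), or deduced from the hypothesis that every relevant direction changes some low-order conditional moment. That hypothesis can fail for smooth links and normal predictors (Damian et al., 2024).

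Among forward regression methods, local smoothing (Xia et al., 2002) needs no coverage condition but starts from a $p$-dimensional smoother. Principal Hessian directions (PHD; Li, 1992) and the iterative Hessian transformation (IHT; Cook and Li, 2002) use moments weighted by $Y$. Yin and Cook (2002) introduced powers of $Y$, and Luo (2018) adjusted second-order methods for elliptical predictors. Li, Wang, Gao and Ng (2024) proposed principal square response forward regression (PSRFR), which uses one second moment matrix weighted by $Y^2$. They report that it can find more directions than PHD and IHT, and that it does well when the predictor variances are dissimilar. Their theory, however, assumes that every relevant direction produces a larger eigenvalue than the irrelevant ones.

Learning theory meets the same obstacle. A full-rank expected Hessian is a hypothesis in Damian, Lee and Soltanolkotabi (2022). Chen and Meka (2020) recover the subspace of a polynomial link one direction at a time, with constants obtained by compactness, and remark that they do not know whether a single weighted matrix has full rank. Damian, Lee and Bruna (2025) treat general links by conditioning repeatedly on the directions already found, with a sample size governed by their generative leap exponent. To our knowledge, the idea that a generic linear change of the indices lowers this exponent to two is also theirs. A bound on that exponent guarantees only that each round finds some new direction. Cornacchia, Mikulincer and Mossel (2025) show that a random shift of the mean makes normal single-index models easy, and leave algorithmic guarantees for normal multi-index models open.

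This paper shows that one round and one matrix suffice at almost every design. Theorem~\ref{t1} proves this for the central mean subspace of any nonnegative, suitably integrable transformation of $Y$, with normal predictors or certain scale mixtures. No smoothness of the link is needed. Theorem~\ref{t2} draws the consequences for the central subspace, including the coverage condition for SAVE and DR at almost every normal design. Theorem~\ref{t3} bounds the smallest eigenvalue under a random perturbation of the covariance, in the spirit of smoothed analysis (Spielman and Teng, 2004), for nondegenerate polynomial and bounded Lipschitz models. Theorem~\ref{t4} treats estimation of the subspace and of its dimension with normal predictors and bounded weights.

Section 2 presents the method and the theorems. Section 3 gives examples that mark their limits, and Section 4 concludes. All proofs are in the Appendix.

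\section{Proposed Methodology}

Throughout, $g$ and the law of $\varepsilon$ are fixed while the design varies. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, $\|\cdot\|$ for the operator norm, and $\sigma_{\min}$ for the smallest singular value.

\subsection{The Square Response Estimator}

\begin{assumption}\label{a1}
$\X=\mu+S\Sigma^{1/2}\xi$, where $\Sigma$ is positive definite, $\xi\sim N(0,I_p)$, and $S,\xi,\varepsilon$ are independent. Either $S=1$, or $S$ has a fixed density proportional to $s^{a_0}\exp(-b_0s^{c_0})$ on $(0,\infty)$, with $b_0>0$ and $c_0\ne0$.
\end{assumption}

This covers the normal, multivariate $t$ and symmetric Laplace distributions. The indices $B^\top\X$ have location and scatter
\[
\nu=B^\top\mu,\qquad \Gamma=B^\top\Sigma B .
\]
Choose a weight $W=q(Y)$ with $q\ge0$, the main example being $q(y)=(y-c)^2$. Put
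\[
h(z)=\E\, q\{g(z,\varepsilon)\},\qquad \tilde h(z)=\E\{S^2h(\nu+Sz)\},\qquad z\in\R^k .
\]

\begin{assumption}\label{a2}
For every $\nu\in\R^k$ and $\gamma>0$, $\int\tilde h(z)e^{-\gamma|z|^2}dz<\infty$.
\end{assumption}

For normal predictors this allows exponential growth of $h$. It holds for all bounded $q$ when $\E S^2<\infty$. With $\kappa=\E(S^2W)$, define the kernel matrix
\begin{equation}\label{kernel}
K=\Sigma^{-1}\E\{W(\X-\mu)(\X-\mu)^\top\}\Sigma^{-1}-\kappa\Sigma^{-1}.
\end{equation}
The following lemma is a form of the identities of Li (1992) and Li et al.\ (2024).

\begin{lemma}\label{l1}
Under Assumptions \ref{a1} and \ref{a2}, $K=BM(\nu,\Gamma)B^\top$, where
\[
M(\nu,\Gamma)=\E\{\tilde h(z)(\Gamma^{-1}zz^\top\Gamma^{-1}-\Gamma^{-1})\},\qquad z\sim N(0,\Gamma).
\]
\end{lemma}

The proof is in Appendix A.1. For normal predictors $\kappa=\E W$. In general, if $p>2k$, the lemma identifies $\kappa$ as the median eigenvalue of $\Sigma^{-1}\E\{W(\X-\mu)(\X-\mu)^\top\}$.

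\begin{remark}
PSRFR as proposed uses the leading eigenvectors of $K+\kappa\Sigma^{-1}$. The second term has to be removed. For centered normal predictors and $Y=\beta^\top\X$ we have $K=2\beta\beta^\top$, so $\beta$ is an eigenvector of $K+\kappa\Sigma^{-1}$ only if it is an eigenvector of $\Sigma$. Yet Assumption 2 of Li et al.\ (2024) holds here for all $\Sigma$ near $I_p$. The eigenvector assertion of their Theorem 1 therefore needs this correction, and we do not use it.
\end{remark}

For normal predictors the sample version is as follows.

\medskip\noindent\textbf{Algorithm 1.} The inputs are an i.i.d.\ sample, a weight $q$ and a threshold $\theta>0$.
\begin{enumerate}
\item Put $W_j=q(Y_j)$, $\tilde\X_j=\X_j-\bar\X$ and $S_n=n^{-1}\sum_j\tilde\X_j\tilde\X_j^\top$.
\item Compute $V_n=n^{-1}\sum_j(W_j-\bar W)\tilde\X_j\tilde\X_j^\top$ and solve $V_n\beta=\hat\lambda S_n\beta$.
\item Let $\hat k$ be the number of eigenvalues with $|\hat\lambda|>\theta$, and let $\hat B$ contain the corresponding eigenvectors.
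\end{enumerate}

\subsection{Exhaustiveness}

For a function $h$ on $\R^k$, let
\[
\cN(h)=\{v:\ h(\cdot+tv)=h\text{ a.e., for every }t\in\R\},\qquad
h_\nu(z)=\tfrac12\{h(\nu+z)+h(\nu-z)\}.
\]
Thus $\cN(h)$ is the subspace of directions on which $h$ does not depend, and $h_\nu$ is the even part of $h$ about $\nu$. Since $\X$ has a positive density, the central mean subspace of $W$ is $B\,\cN(h)^\perp$. Neither this subspace nor the central subspace depends on $(\mu,\Sigma)$.

\begin{theorem}\label{t1}
Let $q\ge0$, and let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(a)] For every $\nu$ there is a real analytic function $\Delta\not\equiv0$ on the positive definite $k\times k$ matrices such that
\[
\ker M(\nu,\Gamma)=\cN(h_\nu)\quad\text{whenever }\Delta(\Gamma)\neq0 .
\]
The inclusion $\ker M(\nu,\Gamma)\supseteq\cN(h_\nu)$ holds for all $\Gamma$.
\item[(b)] For almost every $\nu$, $\cN(h_\nu)=\cN(h)$. Hence, for Lebesgue almost every $(\mu,\Sigma)$, the column space of $K$ is the central mean subspace of $W$.
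\end{enumerate}
\end{theorem}

The proof is in Appendix A.2. With $q(y)=y^2$, part (b) recovers exactly the target of PSRFR, with no eigenvalue assumption.

For $k=1$ the normal case follows from analyticity. For $k>1$ the difficulty is that $M$ could be singular at every design, with a null vector that moves with the design. This is an analogue of Hesse's problem on forms with vanishing Hessian, where moving null vectors do occur (Gordan and Noether, 1876). They also occur for PHD, as Section 3.1 shows. As in the study of developable hypersurfaces (Hartman and Nirenberg, 1959), we differentiate the null vector field. The heat equation then forces a weighted version of $h$ to have the same integral over a full family of hyperplanes. For nonnegative $h$, this implies that $h$ is constant in one direction.

We now turn to the central subspace. By the \emph{continuous additive model} we mean $Y=f(B^\top\X)+\varepsilon$ with $f$ continuous. By the \emph{polynomial model} of degree $D$ we mean \eqref{model} with $g(z,\varepsilon)$ a polynomial in $z$ of degree at most $D$, whose coefficients are square integrable functions of $\varepsilon$. The latter includes heteroscedastic models such as $Y=\beta_1^\top\X+(\beta_2^\top\X)\varepsilon$.

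\begin{theorem}\label{t2}
Let Assumption \ref{a1} hold. In (a) and (b), fix $\mu$, and suppose that $\E S^2<\infty$ and that Assumption \ref{a2} holds for $q(y)=y^2$.
\begin{enumerate}
\item[(a)] In the continuous additive model with $\E\varepsilon=0$ and $\E\varepsilon^2<\infty$, let $W=(Y-c)^2$. For all but at most $k$ values of $c$, the column space of $K$ is the central subspace for almost every $\Sigma$.
\item[(b)] In the polynomial model with $W=Y^2$, the column space of $K$ is the central subspace for almost every $\Sigma$.
\item[(c)] Let $\X$ be normal. In every model \eqref{model}, SAVE and DR are exhaustive for the central subspace for almost every $(\mu,\Sigma)$. In the continuous additive model they are exhaustive for every $\mu$ and almost every $\Sigma$. No moment or growth condition is needed.
\item[(d)] Let $\mu=0$ and $k<p$, and fix $\Sigma$ with no eigenvalue of multiplicity above $p-k$. Each conclusion stated above for fixed $\mu$ and almost every $\Sigma$ then holds for almost every $B$ with $B^\top B=I_k$, under the uniform distribution.
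\end{enumerate}
\end{theorem}

The proof is in Appendix A.3. Part (d) applies to uncorrelated predictors with distinct variances, and Section 3.2 shows that it fails for equal variances. This is a precise sense in which dissimilar variances help the square response.

\subsection{Size of the Eigenvalues}

Theorem \ref{t1} does not say how far $M$ is from being singular. The next result gives bounds that are uniform over classes of links and do not involve $p$.

\begin{theorem}\label{t3}
Let $\X$ be normal, let $\nu$ be fixed, and let $\alpha,\rho,\delta\in(0,1]$. Let $\Gamma$ be a random positive definite matrix whose entries $\Gamma_{ij}$, $i\le j$, are independent with densities at most $1/\rho$.
\begin{enumerate}
\item[(a)] In the polynomial model of degree $D$, let $W=Y^2$. Suppose that for almost every realization of $\Gamma$ we have $\E Y^2\le1$ and $\E(\nabla_zg\,\nabla_zg^\top)\succeq\alpha I_k$. Then, with probability at least $1-\delta$,
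\[
\sigma_{\min}\{M(\nu,\Gamma)\}\ge\left\{\frac{\alpha\rho\delta}{(3kD)^8}\right\}^{D}.
\]
\item[(b)] Let $h$ take values in $[0,1]$ and be $\Lambda$-Lipschitz, $\Lambda\ge1$. Suppose that for almost every realization of $\Gamma$ we have $|\Gamma-I_k|\le1/4$, and that the squared distance in $L^2\{N(0,\Gamma)\}$ from $h_\nu$ to every function that is constant along some nonzero direction is at least $\alpha$. Then, with probability at least $1-\delta$,
\[
\sigma_{\min}\{M(\nu,\Gamma)\}\ge\left(\frac{\alpha\rho\delta}{2k\Lambda}\right)^{C\Lambda^4/\alpha^3},
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix A.4. In both parts $\alpha$ measures the distance from a model with fewer indices, applied in (b) to the even part of $h$. The condition in (a) is of the kind used by Chen and Meka (2020). For fixed $D$, the bound in (a) is an inverse polynomial in $k$.

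\subsection{Asymptotic Properties}

Write $P_A$ for the orthogonal projection onto $\Span(A)$.

\begin{theorem}\label{t4}
Let $\X$ be normal, let $0\le q\le\tau$, and suppose that
$\lambda=\sigma_{\min}\{\Gamma^{1/2}M(\nu,\Gamma)\Gamma^{1/2}\}>0$.
For $t\ge1$ put $r=\{(p+t)/n\}^{1/2}$. There is an absolute constant $C$ such that, if $C\tau r\le\theta\le\lambda/2$, then with probability at least $1-e^{-t}$ Algorithm 1 gives
\[
\hat k=k,\qquad \|P_{\Sigma^{1/2}\hat B}-P_{\Sigma^{1/2}B}\|\le C\tau r/\lambda .
\]
\end{theorem}

The proof, in Appendix A.5, is a standard concentration argument. The role of Theorems \ref{t1}--\ref{t3} is to supply its hypothesis $\lambda>0$.

If $M$ is nonsingular for $q(y)=(y-c)^2$, then by dominated convergence it is nonsingular for $\min(q,\tau)$ when $\tau$ is large. Neither $\tau$ nor $\lambda$ depends on $p$. So in the settings of Theorem \ref{t2}(a,b), with normal predictors, fixed $\nu$ and almost every fixed $\Gamma$, the choice $\theta=\tau(p/n)^{1/4}$ gives $\Pr(\hat k=k)\to1$ and an error of order $(p/n)^{1/2}$ in probability whenever $p/n\to0$. In these settings this settles the choice of dimension, which Li et al.\ (2024) left open.

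\section{Examples}

The examples below are exact calculations with normal predictors, and $z=B^\top\X$. We report no simulations.

\subsection{Comparison with PHD and IHT}

Let $k\ge2$ and consider the varying coefficient model
\[
Y=f(z)+\varepsilon,\qquad f(z)=z_1z_k+z_2z_k^2+\cdots+z_{k-1}z_k^{k-1},\qquad\varepsilon\sim N(0,1).
\]
The $k$ partial derivatives of $f$ are linearly independent, so the central mean subspace has dimension $k$. The PHD matrix is $B\,\E(\nabla^2f)B^\top$, and the upper left $(k-1)\times(k-1)$ block of $\nabla^2f$ is zero. Hence PHD finds at most two directions, for \emph{every} $(\mu,\Sigma)$. The IHT vectors lie in the span of these and the least squares vector, so IHT finds at most three. By Theorem \ref{t2}(b), the weight $Y^2$ finds all $k$, for every $\mu$ and almost every $\Sigma$. In particular, Theorem \ref{t1} is false for the signed weight $q(y)=y$.

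\subsection{Equal Variances}

Let $k=1$, $\mu=0$, and $Y=z^2e^{-z^2}+\varepsilon$. This link is taken from Damian et al.\ (2024). Put $\zeta(z)=ze^{-z^2/2}$. For a bounded weight, or a square weight with $\E\varepsilon^2<\infty$, we can write $h=H\circ\zeta$ with $H$ bounded. If $\Sigma=I_p$, then for every unit vector $B$,
\[
M=\E\{h(z)(z^2-1)\}=-(2\pi)^{-1/2}\int H\{\zeta(z)\}\zeta'(z)\,dz=0,
\]
because $\zeta(\pm\infty)=0$. Also $\E(z\mid Y)=0$ by symmetry, so SAVE and DR find nothing. If instead $p\ge2$ and $\Sigma$ is not a multiple of $I_p$, Theorem \ref{t2}(d) shows that they are exhaustive for almost every unit vector $B$.

\subsection{A Fixed Mean, and Negative Eigenvalues}

Let $\mu=0$ and $Y=1\{z_1z_2z_3>0\}$. Replacing $\X$ by $-\X$ exchanges the two classes, so $\E(\X\X^\top\mid Y)=\Sigma$. Thus $K=0$ for every weight and every $\Sigma$, and SAVE finds at most one direction. The mean therefore cannot be held fixed in Theorem \ref{t1}(b), or in the first assertion of Theorem \ref{t2}(c).

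For $\mu=0$, $Y=\cos z+\varepsilon$, $\varepsilon\sim N(0,1)$ and $W=Y^2$, we get $M=-2e^{-2\Gamma}<0$ for all $\Gamma$. This is why Algorithm 1 ranks eigenvalues by absolute value.

\section{Concluding Remarks}

For any given regression, failure of the coverage condition for SAVE and DR is confined to a null set of normal designs. In continuous additive and polynomial models, one square response already reaches the whole central subspace at almost every such design, under the stated moment conditions. It does so without slicing, smoothing or iteration, and the reason is its nonnegativity.

The results have limits. The null set depends on the link, and a particular design, such as the isotropic one, may lie in it. The constant $\lambda$ can be small near that set. This matters if $B$ is drawn uniformly and $p$ grows, since $\Gamma$ then typically concentrates near a multiple of the identity. Assumption \ref{a1} does not cover all elliptical laws, and Assumption \ref{a2} generally fails for Cauchy predictors. The quantitative results are proved only for normal predictors, and we do not claim that the exponents in Theorem \ref{t3} are sharp.

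\appendix
\section{Appendix}

\subsection{Notation and Proof of Lemma \ref{l1}}

Let $\cG$ be the class of measurable $h$ with $\int|h(z)|e^{-\gamma|z|^2}dz<\infty$ for all $\gamma>0$. Let $\phi$ be the standard normal density in the relevant dimension. The Hermite polynomials are defined by $e^{tx-t^2/2}=\sum_a t^a\He_a(x)/a!$, and $\He_\beta$ denotes their products. For $h\in\cG$ put
\[
F(\nu,\Gamma)=\E\, h(\nu+z),\quad z\sim N(0,\Gamma),\qquad T_m=\nabla_\nu^mF .
\]
The tensor $T_m$ is symmetric. We write $T_m(v^a,\cdot)$ for its contraction with $a$ copies of $v$, and $T_m(H,\cdot)$ for its contraction with a symmetric matrix $H$. We use three standard facts.

\begin{enumerate}
\item[(F1)] Up to a positive analytic factor, $F$ is an absolutely convergent Laplace transform in $(\Gamma^{-1}\nu,\Gamma^{-1})$. So it is real analytic and may be differentiated under the integral. If $F(\cdot,\Gamma)\equiv0$ for one $\Gamma$, then $h=0$ a.e.
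\item[(F2)] By the heat equation, the derivative in $\Gamma$ in the direction $H$ is $\partial_HT_m=\frac12T_{m+2}(H,\cdot)$.
\item[(F3)] At $(0,I_k)$ the entries of $T_m$ are the numbers $\E(h\He_\beta)$ with $\beta$ of total degree $m$. Hence $|T_m|^2\le m!\,\E h^2$ there.
\end{enumerate}

Let $v=v(\Gamma)$ be a smooth vector field and put $A_m=T_{2m}(v^m,\cdot)$, a tensor of order $m$. Since $A_m(v,\cdot)=T_{2m}(v^{m+1},\cdot)$, (F2) and the product rule give
\begin{equation}\label{rec}
\partial_H\{A_m(v,\cdot)\}=\tfrac12A_{m+1}(H,\cdot)+(m+1)A_m(\partial_Hv,\cdot),\qquad m\ge1 .
\end{equation}

To prove Lemma \ref{l1}, let $\X_0=\Sigma^{1/2}\xi$. Integrating out $\varepsilon$ and $S$ gives
\[
\E\{W(\X-\mu)(\X-\mu)^\top\}=\E\{\tilde h(B^\top\X_0)\X_0\X_0^\top\},\qquad\kappa=\E\,\tilde h(B^\top\X_0).
\]
Differentiating the normal density shows that $K$ is the Hessian at $x=0$ of $x\mapsto\E\,\tilde h(B^\top x+B^\top\X_0)$. In the same way, $M(\nu,\Gamma)$ is the tensor $T_2(0,\Gamma)$ of $\tilde h$. The chain rule gives $K=BMB^\top$. \qed

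\medskip
For normal predictors, $M(\nu,\Gamma)$ is also the tensor $T_2(\nu,\Gamma)$ of $h$.

\subsection{Proof of Theorem \ref{t1}}

Write $z=(x,u)\in\R\times\R^{k-1}$. The first lemma is where nonnegativity enters.

\begin{lemma}\label{l2}
Let $h\in\cG$ be nonnegative. Suppose that, under $N(0,I_k)$,
\begin{equation}\label{tri}
\E\{h(x,u)\He_a(x)\pi(u)\}=0
\end{equation}
for all $a\ge1$ and all polynomials $\pi$ of degree at most $a$. Then $e_1\in\cN(h)$.
\end{lemma}

\begin{proof}
For $w\in\R^{k-1}$ and $b\in\R$, put $t(u)=w^\top u+b$ and
\[
J(w,b)=\iint h(x,u)\phi\{x-t(u)\}\phi(u)\,dx\,du
=\E\Big\{h(x,u)\sum_{a\ge0}\frac{t(u)^a\He_a(x)}{a!}\Big\}.
\]
The sum of the absolute values of the terms of the series is at most
\[
\exp(|t||x|+t^2/2)\le\exp(x^2/4+3|w|^2|u|^2+3b^2).
\]
For $|w|\le1/4$ this is integrable against $h\phi$. We may then integrate term by term, and \eqref{tri} gives $J(w,b)=\E h=:c$. Now $J(w,b)=F(be_1,\Gamma_w)$, where $\Gamma_w$ is the covariance of $(x+w^\top u,u)$, which is positive definite and polynomial in $w$. By (F1), $J\equiv c$ for all $(w,b)$. If $k=1$, (F1) now gives $h=c$ a.e. So assume $k\ge2$.

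Let $\bar h(x,u)=\phi(u)\int h(x',u)\phi(x'-x)\,dx'\ge0$. We have shown that $\int\bar h(w^\top u+b,u)\,du=c$ for all $(w,b)$. By Tonelli's theorem,
\begin{equation}\label{radon}
\iint\psi(x-w^\top u)\,\bar h(x,u)\,dx\,du=c\int\psi
\end{equation}
for all $\psi\ge0$, and hence for all integrable $\psi$.

Take $\psi(x)=\int e^{i\omega x}\hat\psi(\omega)d\omega$ and $\chi(u)=\int e^{-i\vartheta^\top u}\hat\chi(\vartheta)d\vartheta$, with $\hat\psi\in C_c^\infty(\R\setminus\{0\})$ and $\hat\chi\in C_c^\infty(\R^{k-1})$. The substitution $\vartheta=\omega w$ gives
\[
\psi(x)\chi(u)=\int\psi_w(x-w^\top u)\,dw,\qquad
\psi_w(s)=\int e^{i\omega s}|\omega|^{k-1}\hat\psi(\omega)\hat\chi(\omega w)\,d\omega .
\]
The function $|\omega|^{k-1}\hat\psi(\omega)\hat\chi(\omega w)$ is smooth and compactly supported in $(\omega,w)$, and vanishes near $\omega=0$. Therefore $\iint|\psi_w(s)|\,ds\,dw<\infty$ and $\int\psi_w(s)\,ds=0$. Applying \eqref{radon} to $|\psi_w|$ justifies Fubini's theorem, and applying it to $\psi_w$ gives
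\[
\int\psi(x)g_\chi(x)\,dx=0,\qquad g_\chi(x)=\int\chi(u)\bar h(x,u)\,du .
\]
The function $g_\chi$ is bounded by $c\sup|\chi|$, and its Fourier transform is supported at the origin. It is therefore a.e.\ equal to a bounded polynomial, that is, to a constant.

A countable family of such $\chi$ is uniformly dense in $C_0(\R^{k-1})$. So the finite measure $\bar h(x,u)\,du$ is the same for almost all $x$, and $\bar h$ is a.e.\ a function of $u$ alone. For almost every $u$, the function $h(\cdot,u)$ thus lies in the one-dimensional class $\cG$ and has a constant convolution with $\phi$. By (F1) it is a.e.\ constant.
\end{proof}

\begin{lemma}\label{l3}
Let $h\in\cG$ be nonnegative and fix $\nu$. Then $\cN(h_\nu)\subseteq\ker T_2(\nu,\Gamma)$ for all $\Gamma$. Equality holds at every $\Gamma_0$ that maximizes the rank of $T_2(\nu,\cdot)$.
\end{lemma}

\begin{proof}
The tensors of even order of $h$ at $\nu$ are those of $h_\nu$ at $0$. So we may assume that $\nu=0$ and that $h$ is even. If $v\in\cN(h)$, then $F(\cdot,\Gamma)$ is constant along $v$, and $T_2v=0$.

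Conversely, let $0\ne v_0\in\ker T_2(0,\Gamma_0)$. For invertible $A$, replacing $h(z)$ by $h(Az)$ replaces $T_2(0,\Gamma)$ by $A^\top T_2(0,A\Gamma A^\top)A$. So we may assume that $\Gamma_0=I_k$ and, after scaling, that $v_0=e_1$. The rank is constant near $I_k$, because it is lower semicontinuous and maximal there. The orthogonal projection $v(\Gamma)$ of $e_1$ onto $\ker T_2(0,\Gamma)$ is therefore smooth near $I_k$.

For this field $A_1\equiv0$. If $A_m\equiv0$, then \eqref{rec} gives $A_{m+1}(H,\cdot)\equiv0$ for every $H$, so $A_{m+1}\equiv0$. Hence $T_{2m}(e_1^m,\cdot)=0$ at $(0,I_k)$ for all $m\ge1$.

Let $a\ge1$, and let $\beta$ have total degree $b\le a$. If $a+b$ is odd, then $\E\{h\He_a(x)\He_\beta(u)\}=0$ because $h$ is even. If $a+b=2m$, then $a\ge m$, and the same expectation vanishes by (F3). Thus \eqref{tri} holds, and Lemma \ref{l2} applies.
\end{proof}

\noindent\textbf{Case 1: $S=1$.} By Lemma \ref{l3}, the maximal rank of $M(\nu,\cdot)$ is $j=k-\dim\cN(h_\nu)$. Part (a) follows on taking $\Delta$ to be the sum of the squares of the $j\times j$ minors, with $\Delta=1$ if $j=0$. Recall that the zero set of a nonzero analytic function on a connected domain is null.

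For (b), let $(\nu_0,\Gamma_0)$ maximize the rank of $M$ over both arguments, and let $v_0\in\ker M(\nu_0,\Gamma_0)$. The rank stays maximal for $\nu$ near $\nu_0$. So there is a smooth field $v(\nu)\in\ker M(\nu,\Gamma_0)$ with $v(\nu_0)=v_0$, and Lemma \ref{l3} gives $v(\nu)\in\cN(h_\nu)$. Write $F$ for $F(\cdot,\Gamma_0)$. The function $z\mapsto F(\nu+z)+F(\nu-z)$ is a normal convolution of $2h_\nu$, so it is constant along $v=v(\nu)$. Therefore
\begin{equation}\label{sym}
\{\nabla^2F(\nu+z)+\nabla^2F(\nu-z)\}\,v(\nu)=0\qquad\text{for all }z .
\end{equation}
Multiply by $v(\nu)^\top$, and differentiate once in $\nu$ and, separately, once in $z$. The terms containing a derivative of $v$ vanish by \eqref{sym}. We obtain, with both signs,
\[
\{\nabla^3F(\nu+z)\pm\nabla^3F(\nu-z)\}(v,v,\cdot)=0 .
\]
So $\partial_{v_0}^2F$ is constant on $\R^k$, and the constant is zero by \eqref{sym} at $z=0$. Thus $F$ is affine on each line parallel to $v_0$. Being nonnegative, it is constant on each such line. By (F1), $v_0\in\cN(h)$.

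Since $\cN(h)\subseteq\cN(h_\nu)\subseteq\ker M(\nu,\Gamma)$ always holds, the maximal rank is $k-\dim\cN(h)$. By analyticity it is attained for almost every $(\nu,\Gamma)$, and there the three subspaces coincide. The map $(\mu,\Sigma)\mapsto(B^\top\mu,B^\top\Sigma B)$ is the restriction of a surjective linear map, so preimages of null sets are null. Lemma \ref{l1} completes (b).

\medskip
\noindent\textbf{Case 2: $S$ has a density.} Put $\mathcal Dg(z)=\E\{S^2g(Sz)\}$. We first show that if $\mathcal D|g|<\infty$ and $\mathcal Dg=0$ a.e., then $g=0$ a.e. For almost every unit vector $e$ and almost every $s>0$, the equation $\mathcal Dg(se)=0$ reads
\[
\int_0^\infty y^{a_0+2}g(ye)\exp(-b_0s^{-c_0}y^{c_0})\,dy=0 .
\]
In the variable $y^{c_0}$ this is an absolutely convergent Laplace transform. Hence $g(ye)=0$ for almost every $y$.

The even part of $\tilde h$ about $0$ is $\mathcal Dh_\nu$, and $\cN(h_\nu)\subseteq\cN(\mathcal Dh_\nu)$ by Fubini's theorem. For the converse, choose coordinates in which a given nonzero vector of $\cN(\mathcal Dh_\nu)$ is $e_1$. For each $\sigma\ne0$, the function $\mathcal Dh_\nu$ is a.e.\ invariant under $(x,u)\mapsto(\sigma x,u)$. The operator $\mathcal D$ commutes with linear substitutions and is injective, so $h_\nu$ has the same invariance. By Fubini's theorem, $h_\nu$ is a.e.\ a function of $u$ alone. Thus $\cN(\mathcal Dh_\nu)=\cN(h_\nu)$, and (a) follows from Case 1 applied to $\tilde h$ at location $0$.

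Finally, Assumption \ref{a2} with $\nu=0$ and $\gamma=1,\frac12,\frac13,\ldots$ shows that $h(s\,\cdot)\in\cG$ for some $s>0$. So $h\in\cG$, and Case 1 gives $\cN(h_\nu)=\cN(h)$ for almost every $\nu$. Part (a) and Fubini's theorem give the rest of (b). \qed

\subsection{Proof of Theorem \ref{t2}}

By Theorem \ref{t1}(a) and Lemma \ref{l1}, parts (a) and (b) follow once we show that $\cN(h_\nu)=\{0\}$.

\medskip\noindent\textbf{Part (a).} We first claim that
\begin{equation}\label{pair}
\cN(f_\nu)\cap\cN\{(f^2)_\nu\}=\{0\}.
\end{equation}
Let $v$ lie in the intersection. As $z$ moves along a line parallel to $v$, the numbers $f(\nu+z)$ and $f(\nu-z)$ have constant sum and constant sum of squares. So $f$ takes at most two values on each such line, and by continuity only one. Since $\Span(B)$ is the central subspace, $v=0$.

For $W=(Y-c)^2$ we have $h_\nu=s_c+\E\varepsilon^2$, where $s_c=(f^2)_\nu-2cf_\nu+c^2\ge0$. Suppose that $c_1,\ldots,c_{k+1}$ are distinct and that $0\ne v_i\in\cN(s_{c_i})$. For $i\ne j$, the distributional derivative $\partial_{v_i}\partial_{v_j}$ annihilates $s_{c_i}$ and $s_{c_j}$. It therefore annihilates $f_\nu$, $(f^2)_\nu$, and every $s_c$.

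Some $v_i$ is a linear combination of the others, so $\partial_{v_i}^2s_c=0$ for every $c$. A mollification of $s_c$ is then nonnegative and affine along $v_i$, hence constant along $v_i$. Passing to the limit, $v_i\in\cN(s_c)$ for every $c$. This contradicts \eqref{pair}.

\medskip\noindent\textbf{Part (b).} Here $h$ is a polynomial. If $v\in\cN(h_\nu)$, then for all $z$ and $t$,
\[
\E\, g(\nu+z+tv,\varepsilon)^2\le2h_\nu(z+tv)=2h_\nu(z).
\]
So $t\mapsto g(\nu+z+tv,\varepsilon)$ is a bounded polynomial with values in $L^2$, and is constant. The conditional law of $Y$ is then constant along $v$, which forces $v=0$.

\medskip\noindent\textbf{Part (c).} Let $\Z=\Sigma^{-1/2}(\X-\mu)$, and let $(\Z',Y')$ be an independent copy of $(\Z,Y)$. The population matrices of SAVE and DR are
\[
\E\big[\{I_p-\mathrm{Var}(\Z\mid Y)\}^2\big],\qquad
\E\big([2I_p-\E\{(\Z-\Z')(\Z-\Z')^\top\mid Y,Y'\}]^2\big).
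\]
Exhaustiveness means that their null spaces equal $\ker(B^\top\Sigma^{1/2})$. They contain this subspace, because the projection of $\Z$ onto it is standard normal and independent of $(B^\top\X,Y)$.

Let $w$ be a null vector of the SAVE matrix. Then $\mathrm{Var}(\Z\mid Y)w=w$. The variance decomposition gives $\E(w^\top\Z\mid Y)=0$, so $\E(\Z\Z^\top\mid Y)w=w$. A null vector of the DR matrix satisfies the same equation, as we see by averaging over $Y'$. In both cases, for every bounded weight,
\[
0=\E\{W(\Z\Z^\top-I_p)\}w=\Sigma^{1/2}BMB^\top\Sigma^{1/2}w .
\]
It is therefore enough to find finitely many bounded nonnegative weights whose matrices $M$ have no common null vector.

In a general model, use the weights $1\{y\le y_0\}$ with $y_0$ rational. They determine the conditional law of $Y$, so their subspaces $\cN(h)$ intersect in $\{0\}$. Finitely many of them already do. Theorem \ref{t1}(b) gives the first assertion.

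In the continuous additive model, use $1+\cos(ty)$ and $1+\sin(ty)$, for $t$ in an interval around $0$ on which $\E e^{it\varepsilon}\ne0$. If $v$ lies in all the corresponding subspaces $\cN(h_\nu)$, then $e^{itf(\nu+z)}+e^{itf(\nu-z)}$ is constant along $v$ for these $t$. Differentiating once and twice at $t=0$ and using \eqref{pair} gives $v=0$. Again finitely many weights suffice. Apply Theorem \ref{t1}(a) to each, and multiply their functions $\Delta$.

\medskip\noindent\textbf{Part (d).} Now $\nu=0$ for all $B$. Each conclusion holds whenever $\Delta(B^\top\Sigma B)\ne0$, for an analytic $\Delta\not\equiv0$ that does not depend on $B$. The manifold $\{B:B^\top B=I_k\}$ is analytic, and connected since $k<p$. So it suffices to show that the matrices $B^\top\Sigma B$ fill a set with nonempty interior.

Let $d_1\le\cdots\le d_p$ be the eigenvalues of $\Sigma$. By Fan and Pall (1957), a real symmetric matrix with eigenvalues $\gamma_1\le\cdots\le\gamma_k$ has the form $B^\top\Sigma B$ with $B^\top B=I_k$ if and only if $d_i\le\gamma_i\le d_{i+p-k}$ for all $i$. The multiplicity condition gives $d_i<d_{i+p-k}$. The diagonal matrix with entries $(d_i+d_{i+p-k})/2$ is then an interior point. \qed

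\subsection{Proof of Theorem \ref{t3}}

We apply \eqref{rec} to an approximate null vector. The location $\nu$ is fixed and omitted from the notation.

\begin{lemma}\label{l4}
Let $h$ be a polynomial of degree at most $2D$, of any sign. Let $\Gamma$ be as in Theorem \ref{t3}, let $\eta>0$, and put $L=(2kD)^6/(\rho\delta)$. With probability at least $1-\delta$ the following holds: if $\sigma_{\min}(T_2)\le\eta$, then there is a vector $v$ with $(4k)^{-1/2}\le|v|\le1$ and
\[
|T_{2m}(v^m,\cdot)|\le L^{m-1}\eta,\qquad 1\le m\le D .
\]
\end{lemma}

\begin{proof}
Let $R(t)$ be a vector-valued polynomial divided by a positive polynomial, both of degree at most $N\ge1$. Its values lie in a subspace of dimension at most $N+1$. In an orthonormal basis of this subspace, each coordinate of $R$ is constant or takes each value at most $N$ times. A change of variables in each coordinate gives
\[
\int1\{|R|\le a\}\,|R'|\,dt\le2aN(N+1)\le4aN^2 .
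\]
If $t$ has density at most $1/\rho$, Markov's inequality gives, for $a,G>0$,
\begin{equation}\label{rat}
\Pr(|R|\le a,\ |R'|>Ga)\le4N^2/(G\rho).
\end{equation}

For $l=1,\ldots,k$ consider the field $v=\eta^2(T_2^2+\eta^2I_k)^{-1}e_l$. For all $\Gamma$ it satisfies $|v|\le1$ and $|A_1|=|T_2v|\le\eta$. Suppose $T_2$ has a unit eigenvector $w$ with eigenvalue in $[-\eta,\eta]$. Then $|v|\ge|w^\top v|\ge|w_l|/2$, which is at least $(4k)^{-1/2}$ for some $l$.

The entries of $T_{2m}$ are polynomials in $\Gamma$ of degree at most $D-m$. By Cramer's rule, $v$ and $A_m(v,\cdot)$ for $m<D$ are, as functions of one entry $\Gamma_{ij}$, of the above form with $N=2kD^2$. Put $G=16k^5D^5/(\rho\delta)$ and $\eta_m=L^{m-1}\eta$.

Apply \eqref{rat}, conditionally on the other entries, to $v$ with $a=1$ and to $A_m(v,\cdot)$ with $a=\eta_m$. There are at most $k^3D$ choices of $l$, $(i,j)$ and the function. So with probability at least $1-\delta$, for all these choices,
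\[
|\partial_{ij}v|\le G,\qquad\text{and}\qquad |A_m(v,\cdot)|\le\eta_m\ \Rightarrow\ |\partial_{ij}\{A_m(v,\cdot)\}|\le G\eta_m .
\]
Here $\partial_{ij}=\partial_H$, with $H=e_ie_i^\top$ if $i=j$ and $H=e_ie_j^\top+e_je_i^\top$ otherwise.

On this event, suppose that $|A_m|\le\eta_m$ with $m<D$. Then \eqref{rec} gives $|A_{m+1}(e_i,e_j,\cdot)|\le2(m+2)G\eta_m$. Summing squares over $(i,j)$ gives $|A_{m+1}|\le4kDG\eta_m=\eta_{m+1}$. Induction completes the proof.
\end{proof}

\noindent\textbf{Part (a).} Let $\eta$ be the stated bound and put $t=8kD^2/\alpha$. Then $Lt\ge1$ and $\eta(Lt)^D\le1$. Suppose that the event of Lemma \ref{l4} occurs and that $\sigma_{\min}(M)\le\eta$, and take $v$ from the lemma. By (F2),
\begin{equation}\label{up}
F(\Gamma+tvv^\top)=\sum_{m=0}^D\frac{t^m\,T_{2m}(v^{2m})}{2^mm!}\le1+\eta(Lt)^D(e^{1/2}-1)<2 .
\end{equation}

A polynomial $P$ of degree at most $D$ satisfies $P'(0)^2\le D^2\,\E P(x)^2$ for $x\sim N(0,1)$. To see this, expand $P$ in Hermite polynomials and use $\He_j'=j\He_{j-1}$, $\He_j(0)^2\le j!$ and the Cauchy--Schwarz inequality. Apply this to $P(x)=g(z+t^{1/2}xv,\varepsilon)$, and average over $z\sim N(\nu,\Gamma)$ and $\varepsilon$. We obtain
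\[
F(\Gamma+tvv^\top)\ge t\alpha|v|^2/D^2\ge2,
\]
which contradicts \eqref{up}.

\medskip\noindent\textbf{Part (b).} Replacing $h$ by $h_\nu$, assume that $\nu=0$ and that $h$ is even. Set
\[
\ell=\lceil4\Lambda^2/\alpha\rceil,\quad s_0=6\ell\alpha^{-1/2},\quad m_0=\lceil12s_0^2\rceil,\quad
Q=\frac{km_0}{\rho\delta},\quad D=\lceil Q^2\rceil,\quad\eta=Q^{-21m_0}.
\]
Then $Q\ge m_0\ge6912$ and $m_0=O(\Lambda^4/\alpha^3)$. So $\eta$ is at least the stated bound for a suitable $C$. Also $9kL\le9Q(4Q^3)^6\le Q^{21}$.

\emph{Step 1: polynomial approximation.} By (F2), the Taylor series of $T_{2m}(I_k+E)$ in $E$ has $j$th term $T_{2m+2j}(I_k)(E^{\otimes j},\cdot)/(2^jj!)$. By (F3), for $|E|\le1/4$ this term has norm at most
\[
\frac{\{(2m+2j)!\}^{1/2}4^{-j}}{2^jj!}\le2^{m-j}\{(2m)!\}^{1/2}.
\]
So the series converges, and by analyticity along the segment from $I_k$ its sum is $T_{2m}(I_k+E)$.

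Let $h^\circ$ be the Hermite expansion of $h$ under $N(0,I_k)$, truncated at degree $2D$. Its tensor $T^\circ_{2m}$ consists of the terms with $j\le D-m$. Hence, for $1\le m\le m_0$,
\[
|T_{2m}-T_{2m}^\circ|\le(8m)^m2^{-D}\le Q^{2m_0}2^{-Q^2}\le\eta .
\]
Apply Lemma \ref{l4} to $h^\circ$, with $2\eta$ in place of $\eta$. Suppose that its event occurs and that $\sigma_{\min}(M)\le\eta$. We obtain $v$ with $(4k)^{-1/2}\le|v|\le1$ and $|T_{2m}(v^m,\cdot)|\le3L^{m}\eta$ for $m\le m_0$.

\emph{Step 2: standardization.} Put $h^*(y)=h(\Gamma^{1/2}y)$, and rotate the coordinates $y=(x,u)$ so that $e_1$ is parallel to $\Gamma^{-1/2}v$. Since $\|\Gamma\|\le5/4$, we have $|\Gamma^{-1/2}v|\ge(5k)^{-1/2}$. The tensors of $h^*$ at $(0,I_k)$ therefore satisfy
\begin{equation}\label{star}
|T^*_{2m}(e_1^m,\cdot)|\le3(3kL)^{m_0}\eta\le3\cdot3^{-m_0},\qquad1\le m\le m_0 .
\end{equation}

\emph{Step 3: the low-order coefficients are small.} Let $\mathbf c(x)$ be the vector with entries $\E_u\{h^*(x,u)\He_\beta(u)\}/(\beta!)^{1/2}$, over all $\beta$ of total degree at most $\ell$. Put $\mathbf c_a=\E\{\mathbf c(x)\He_a(x)\}$. Bessel's inequality gives $|\mathbf c(x)|\le1$. Hence $|\mathbf c_a|\le(a!)^{1/2}$, and for all real $s$,
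\[
\Big|\sum_{a\ge0}\mathbf c_as^a/a!\Big|=|\E\,\mathbf c(x+s)|\le1 .
\]

Let $\ell<a\le m_0$. By (F3), $|\mathbf c_a|^2\le\sum_{b\le\ell}|T^*_{a+b}(e_1^a,\cdot)|^2/b!$. A term with $a+b$ odd vanishes. A term with $a+b=2m$ has $m\le a\le m_0$, so \eqref{star} applies to it. Thus $|\mathbf c_a|\le6\cdot3^{-m_0}$.

For $|s|\le s_0$, the terms with $\ell<a\le m_0$ contribute at most $6\cdot3^{-m_0}e^{s_0}\le1$ to the series. The terms with $a>m_0$ contribute at most $\sum_{a>m_0}(es_0^2/a)^{a/2}\le1$. So the polynomial $\sum_{a\le\ell}\mathbf c_as^a/a!$ has norm at most $3$ on $[-s_0,s_0]$.

By V.~A.~Markov's coefficient bound (see Natanson, 1964), a real polynomial $P$ of degree at most $\ell$ with $|P|\le1$ on $[-1,1]$ satisfies $|P^{(a)}(0)|\le\ell^a$. Applying this to inner products with unit vectors gives $|\mathbf c_a|\le3(\ell/s_0)^a$ for $a\le\ell$. Therefore
\[
\sum_{a=1}^{\ell}|\mathbf c_a|^2/a!\le9(e^{\alpha/36}-1)\le\alpha/2 .
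\]

\emph{Step 4: conclusion.} The part of the Hermite expansion of $h^*$ of total degree above $\ell$ has squared norm at most $\E|\nabla h^*|^2/\ell\le5\Lambda^2/(4\ell)<\alpha/2$. Together with Step 3, this gives $\E\{h^*-\E(h^*\mid u)\}^2<\alpha$. In the original coordinates, $\E(h^*\mid u)$ is constant along $v$. This contradicts the hypothesis. \qed

\subsection{Proof of Theorem \ref{t4}}

Algorithm 1 is affine equivariant, so we may apply it to $\Z_j=\Sigma^{-1/2}(\X_j-\mu)$. Its output is then $\Sigma^{1/2}\hat B$. By Lemma \ref{l1},
\[
K_*=\E\{W(\Z\Z^\top-I_p)\}=U\,\Gamma^{1/2}M\Gamma^{1/2}\,U^\top,\qquad U=\Sigma^{1/2}B\Gamma^{-1/2},\quad U^\top U=I_k .
\]
Since $\lambda\le\|K_*\|\le\tau$, the hypothesis gives $r\le1/(2C)$. Below, $C_1,C_2,C_3$ are absolute constants and $C$ is taken large.

For i.i.d.\ vectors with bounded sub-Gaussian norm, the sample second moment matrix is within a constant multiple of $\max(r,r^2)$ of its expectation in operator norm, with probability at least $1-e^{-t}/4$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Apply this to $\Z$ and to $(W/\tau)^{1/2}\Z$. Use also the normal tail bound for $\bar\Z$ and Hoeffding's inequality for $\bar W$. With probability at least $1-e^{-t}$, each of
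\[
\Big\|\frac1n\sum_j\Z_j\Z_j^\top-I_p\Big\|,\quad
\frac1\tau\Big\|\frac1n\sum_jW_j\Z_j\Z_j^\top-\E(W\Z\Z^\top)\Big\|,\quad
|\bar\Z|,\quad\frac{|\bar W-\E W|}{\tau}
\]
is at most $C_1r$.

Put $d=n^{-1}\sum_j(W_j-\bar W)\Z_j$. On this event $|d|\le2\tau$ by the Cauchy--Schwarz inequality, and
\[
V_n=\frac1n\sum_j(W_j-\bar W)\Z_j\Z_j^\top-d\bar\Z^\top-\bar\Z d^\top .
\]
It follows that $\|S_n^{-1/2}-I_p\|\le C_2r$, and that $\hat K=S_n^{-1/2}V_nS_n^{-1/2}$ satisfies
\[
\|\hat K-K_*\|\le C_2\tau r\le\theta/2\le\lambda/4 .
\]
By Weyl's inequality, $k$ eigenvalues of $\hat K$ have absolute value at least $3\lambda/4$, and the rest at most $\theta/2$. Hence $\hat k=k$.

Let $\hat U$ contain orthonormal eigenvectors for the selected eigenvalues, and let $\hat\Lambda$ be the diagonal matrix of those eigenvalues. Then
\[
(I_p-P_U)\hat U=(I_p-P_U)(\hat K-K_*)\hat U\hat\Lambda^{-1},
\]
so $\|P_{\hat U}-P_U\|\le2C_2\tau r/\lambda$. The algorithm returns the span of $S_n^{-1/2}\hat U$, whose projection differs from $P_{\hat U}$ by at most $C_3r\le C_3\tau r/\lambda$. \qed

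\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chen, S. and Meka, R. (2020). Learning polynomials of few relevant dimensions. arXiv:2004.13748.

Cook, R. D. (1998). \emph{Regression Graphics}. Wiley.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. \emph{Ann. Statist.} 30, 455--474.

Cook, R. D. and Ni, L. (2005). Sufficient dimension reduction via inverse regression: a minimum discrepancy approach. \emph{J. Amer. Statist. Assoc.} 100, 410--428.

Cook, R. D. and Weisberg, S. (1991). Discussion of ``Sliced inverse regression for dimension reduction''. \emph{J. Amer. Statist. Assoc.} 86, 328--332.

Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

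Damian, A., Lee, J. D. and Soltanolkotabi, M. (2022). Neural networks can learn representations with gradient descent. \emph{Conference on Learning Theory}.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{Conference on Learning Theory}.

Fan, K. and Pall, G. (1957). Imbedding conditions for Hermitian and normal matrices. \emph{Canad. J. Math.} 9, 298--304.

Gordan, P. and Noether, M. (1876). Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. \emph{Math. Ann.} 10, 547--568.

Hartman, P. and Nirenberg, L. (1959). On spherical image maps whose Jacobians do not change sign. \emph{Amer. J. Math.} 81, 901--920.

Li, B. and Wang, S. (2007). On directional regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 102, 997--1008.

Li, B., Zha, H. and Chiaromonte, F. (2005). Contour regression: a general approach to dimension reduction. \emph{Ann. Statist.} 33, 1580--1616.

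Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{J. Amer. Statist. Assoc.} 87, 1025--1039.

Li, Z., Wang, Y., Gao, W. and Ng, H. K. T. (2024). A principal square response forward regression method for dimension reduction. arXiv:2409.02372.

Luo, W. (2018). On the second-order inverse regression methods for a general type of elliptical predictors. \emph{Statist. Sinica} 28, 1415--1436.

Natanson, I. P. (1964). \emph{Constructive Function Theory, Vol.~I}. Ungar.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 385--463.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, 210--268. Cambridge University Press.

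Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. \emph{J. R. Stat. Soc. Ser. B} 64, 363--410.

Yin, X. and Cook, R. D. (2002). Dimension reduction for the conditional $k$th moment in regression. \emph{J. R. Stat. Soc. Ser. B} 64, 159--175.

\endgroup
\end{document}
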